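\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\epsilon}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Clustering Near Smooth Surfaces at the Optimal Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$ points sampled uniformly within distance $\tau$ of several $d$-dimensional $C^2$ surfaces in $\R^D$, and ask how wide the gap between these tubes must be for the clusters to be recovered without error. Arias-Castro, Chen and Lerman showed that a higher-order spectral method needs a smaller gap than pairwise methods, but only when $\tau$ is below the spacing of the points. We determine the order of the minimax gap for all $\tau$ between zero and a small constant, and we attain it in polynomial time. A gap of order $(\log N/N)^{2/d}\vee(\tau\log N/N)^{2/(d+2)}$ always suffices, and it is necessary when $D\le 2d$. When $D\ge 2d+2$ and $\tau$ is large compared with an explicit negative power of $N$, no gap is needed, and we find the exact order of the overlap that can be tolerated.
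\end{abstract}

\section{Introduction}

In multi-manifold clustering, each cluster is a cloud of points around a low-dimensional surface. Methods based on pairwise distances, such as spectral clustering (SC)~\cite{NJW}, need the gap between clusters to exceed the distance between neighboring points. Arias-Castro, Chen and Lerman~\cite{ACL} showed that this can be avoided when the surfaces are smooth. Their higher-order spectral clustering (HOSC) works with roughly the square of that gap if the points lie exactly on the surfaces. The advantage fades as the thickness $\tau$ of the clusters, or jitter, increases, and it is gone once $\tau$ reaches the spacing of the points. They suggest that a scan statistic might cope with larger jitter, and leave open how to compute one.

We give a polynomial-time scan that takes advantage of smoothness up to constant jitter, and we prove a matching lower bound. The resulting threshold has a phase transition: in high codimension, thick clusters can be recovered exactly even when their supports overlap.

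\subsection{Tube Scan Clustering (TSC)}
\label{sec:algo}

The data lie in $(0,\kappa)^D$, near $K$ surfaces of dimension $d$ and codimension $q=D-d$. For a linear subspace $T$, let $P_T$ and $P_T^\perp$ be the orthogonal projections onto $T$ and $T^\perp$, and let $\Delta(T,T')=\|P_T-P_{T'}\|$. The closed ball is denoted $B(x,r)$, and $\vee,\wedge$ denote maximum and minimum.

The algorithm uses small constants $\theta,\sigma,\gamma$ and a large constant $A$, which are fixed in Section~\ref{sec:upper}. Its two scales $\eps$ and $\eta$ are defined by
\begin{equation}\label{eq:eps}
\eta=\eps^2,\qquad \eps^d\,\big(1\wedge(\eta/\tau)\big)^q=A\,\frac{\log N}{N},
\end{equation}
with $1\wedge(\eta/0)=1$. We call the clusters \emph{thick} if $\theta\tau\ge12\eta$, and \emph{thin} otherwise. Let $\omega=N^{-3}$. We scan over a finite grid $\cG$ that is $\omega$-dense in $[-1,\kappa+1]^D$, and over a finite set $\cT$ of $d$-dimensional subspaces that is $\omega$-dense for $\Delta$.

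The \emph{plate} with center $y$ and direction $T$ is
\[
\Pi(y,T)=\{x:\ |P_T(x-y)|\le\eps,\ |P_T^\perp(x-y)|\le4\eta\}.
\]
For each $T\in\cT$, fix a $\gamma\eps$-dense subset, of bounded size, of the disc $\{u\in T:|u|\le\eps/2\}$. Each $u$ in this subset defines a \emph{cell} $\{x\in\Pi(y,T):|P_T(x-y)-u|\le\gamma\eps\}$. A plate is \emph{full} if each of its cells contains a data point. We also use the residual from the affine subspace $z+T$, with an allowance for curvature:
\begin{equation}\label{eq:Phi}
\Phi_{z,T}(y)=|P_T^\perp(y-z)|-|P_T(y-z)|^2 .
\end{equation}

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1. Tube Scan Clustering (TSC)}
\smallskip\hrule\smallskip
\noindent\textbf{Input:} the data points, $d$, $\tau$, $K$.\\
\textbf{Output:} a partition of the data.\\
\textbf{Steps:}
\begin{enumerate}
\item Let $\hat U$ be the set of $y\in\cG$ such that $\Pi(y,T)$ is full for some $T\in\cT$. If the clusters are thick and $q=1$, also require of this $T$ that $\Pi(y,T')$ contain a data point for every $T'\in\cT$ with $\Delta(T,T')\le2\tau/(\gamma\eps)$.
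\item If the clusters are thin or $q=1$, link points of $\hat U$ within distance $\eta$, assign each data point to the nearest connected component, and stop.
\item Let $\hat S=\{z\in\hat U:\cG\cap B(z,\tau)\subset\hat U\}$. Link points of $\hat S$ within distance $\tau$, and call the connected components $\hat S_1,\hat S_2,\dots$
\item Let $\cY_k$ be the set of data points farther than $(1+\sigma)\tau$ from every $\hat S_\ell$ with $\ell\ne k$.
\item Let $\tilde S_k$ be the set of $z\in\hat S_k$ for which there is $T\in\cT$ such that $\Phi_{z,T}\le\tau+4\omega$ on $\cY_k\cap B(z,1/4)$.
\item Assign each data point to the nearest $\tilde S_k$.
\end{enumerate}
\hrule\medskip

Step 1 estimates the support of the data. Step 3 erodes it to get rough estimates of the surfaces, and Step 4 collects the points whose label is then certain. Step 5 refits each surface from those points alone.

\subsection{Generative Model}
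\label{sec:model}

We use the model of~\cite{ACL}, dilated so that the lower bound on the reach equals one. Recall that $S$ has reach at least one if every point at distance less than one from $S$ has a unique nearest point in $S$~\cite{Fed}. For $1\le d<D$, let $\cS$ be the class of compact, connected, $d$-dimensional $C^2$ submanifolds of $(0,\kappa)^D$ without boundary and with reach at least one. We take $S_1,\dots,S_K\in\cS$ with
\begin{equation}\label{eq:delta}
\dist(S_k,S_\ell)\ge\delta\ge0,\qquad k\ne\ell .
\end{equation}
The jitter satisfies $0\le\tau\le\tau_0$, where $\tau_0=10^{-5}$ is a numerical constant that we have not optimized. The tube $U_k=\{x:\dist(x,S_k)\le\tau\}$ is assumed to lie in the cube. Let $\Psi_k$ be the uniform distribution on $U_k$, taken with respect to $d$-dimensional volume if $\tau=0$.

The cluster $\cX_k$ consists of $N_k$ points drawn from $\Psi_k$, all independently, where $N_k\le\zeta N_\ell$ for all $k,\ell$. The $N=\sum_kN_k$ points are observed in random order. A method is \emph{perfectly accurate} if it returns the partition $\{\cX_1,\dots,\cX_K\}$. The parameters $d,D,K,\zeta,\kappa$ are fixed, and constants may depend on them. Both $\tau$ and $\delta$ may vary with $N$. As in~\cite[Th.~1]{ACL}, $d$, $\tau$ and $K$ are known. The quantities of interest are the \emph{gap} and the \emph{overlap},
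\[
g=\delta-2\tau,\qquad g_-=(-g)\vee0 .
\]

\subsection{Performance in terms of Separation}

\subsubsection{Performance of SC and HOSC}

Write $a\ll b$ if $a/b\to0$. SC is perfectly accurate with high probability when
\[
g\gg{\rm sep}_N:=\Big(\frac{\log N}N\Big)^{1/d}\vee\ \tau^{1-d/D}\Big(\frac{\log N}N\Big)^{1/D},
\]
see~\cite{A11}. The main theorem of~\cite{ACL} gives the same conclusion for HOSC when
\begin{equation}\label{eq:hosc}
g\gg(\tau\wedge{\rm sep}_N)\vee{\rm sep}_N^2 .
\end{equation}
We know of no weaker sufficient condition for this model in the literature.

\subsubsection{Performance of TSC}

Theorem~\ref{th:upper} below implies that TSC succeeds when
\begin{equation}\label{eq:simple}
g\ge C\left[\Big(\frac{\log N}N\Big)^{2/d}\vee\Big(\frac{\tau\log N}N\Big)^{2/(d+2)}\right].
\end{equation}
For $\tau\le(\log N/N)^{2/d}$ this is the rate of~\cite{ACL}. For every $\tau\gg(\log N/N)^{2/d}$ it is of smaller order than~\eqref{eq:hosc}, and its exponents do not involve $D$. For example, with curves in the plane and $\tau=1/N$, the gap drops from $1/N$ to $(\log N)^{2/3}N^{-4/3}$.

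Even~\eqref{eq:simple} is more than is needed in high codimension. For a fixed $\tau>0$, where~\eqref{eq:hosc} reads $g\gg(\log N/N)^{1/D}$, we obtain the following conditions, each of which is optimal in order.
\begin{center}
\begin{tabular}{lll}
\hline
Dimensions & Condition for perfect accuracy & Example\\
\hline
$D\le2d$ & $g\ge C(\log N/N)^{2/(d+2)}$ & curves in $\R^2$\\
$D=2d+1$ & $g\gg N^{-2/(d+2)}$ & curves in $\R^3$\\
$D\ge2d+2$ & $g_-\ll N^{-2/(D-d+1)}$ & curves in $\R^4$\\
\hline
\end{tabular}
\end{center}

\subsubsection{Other Methods}

Later theory for multi-manifold clustering has mostly addressed surfaces that cross at an angle, with little or no jitter. The methods rely on local PCA~\cite{ALZ}, angle-constrained graphs~\cite{GHL} or paths of simplices~\cite{CLN}. Chen and Li~\cite{CL} obtain minimax rates in that setting for estimating Laplacian eigenpairs. Density-based methods such as~\cite{Bal} allow for noise but use balls as neighborhoods. None of these results covers nearly parallel tubes whose gap is far below both their thickness and the spacing of the points.

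Several of our ideas come from manifold estimation and detection. The exponent $2/(d+2)$ appears in the work of Genovese et al.~\cite{G1} on estimating a single manifold at a fixed noise level. They refine a pilot estimate locally, using sieve maximum likelihood, and their lower bound compares uniform distributions on two tubes that differ by a bump. Kim and Zhou~\cite{KZ} use many bumps to capture logarithmic factors. Windows of size $\eps\times\eps^2$ are used in~\cite{ADH,G2,AL}. In our setting a window may mix points from several surfaces. Also, a lower bound for estimation does not give one for clustering, as the last row of the table shows. For clusters shaped like balls, it is known that exact recovery can survive some overlap in high dimension~\cite{FC}.

\subsection{Computational Considerations}

We may take $\#\cG=O(N^{3D})$ and $\#\cT=O(N^{3dq})$. Each step of TSC is a bounded number of nested loops over $\cG$, $\cT$ and the data, or an extraction of connected components. The cost is therefore $N^{O(D^2)}$ operations. This is polynomial in $N$ but not practical, and we report no experiments.

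\subsection{Content}

Section~\ref{sec:main} states the upper and lower bounds. Section~\ref{sec:ext} lists extensions and limitations. Appendix~\ref{sec:prelim} collects auxiliary results, and Appendix~\ref{sec:proofs} contains the main proofs.

\section{Theoretical Guarantees}
\label{sec:main}

The threshold is expressed through
\begin{equation}\label{eq:M}
M_N=N\,(1\vee N^2\tau^d)^{-\frac{q+1}{2(d+2)}},\qquad
\lambda_N=\log(3+M_N),\qquad
h_N=\Big(\frac{\lambda_N}N\Big)^{\frac2d}\vee\Big(\frac{\tau\lambda_N}N\Big)^{\frac2{d+2}} .
\end{equation}

\begin{theorem}\label{th:upper}
In the model of Section~\ref{sec:model}, there is a constant $C$ such that the following holds for all $N\ge C$.
\begin{enumerate}
\item[(a)] If $g\ge Ch_N$, then TSC is perfectly accurate with probability at least
\[
1-\frac1N-C\exp\Big(-\frac{\lambda_N\,g}{C\,h_N}\Big).
\]
\item[(b)] If $\tau>0$, then for any $\delta\ge0$, TSC is perfectly accurate with probability at least
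\[
1-\frac1N-CM_N-CN(g_-/\tau)^{(q+1)/2}.
\]
\end{enumerate}
\end{theorem}

The quantities in~\eqref{eq:M} have a simple interpretation. A surface can be moved by $t$ over a patch of radius $\sqrt t$, and this displaces a mass of order $t^{d/2}(1\wedge(t/\tau))$. The move goes unnoticed if that mass is below $1/N$. At that value of $t$, the number of points within distance $t$ of a tube touching their own can be of order $N(1\wedge(t/\tau))^{(q+1)/2}$, which equals $M_N$. So $M_N$ counts the points whose label is in doubt, and $\lambda_N$ is the price of labeling all of them correctly.

The next result shows that no method does better.

\begin{theorem}\label{th:lower}
Let $K\ge2$ and $N_1=\dots=N_K$, and let $\kappa$ be large enough in terms of $D$ and $K$. Consider any clustering method, possibly randomized, that knows all the parameters of the model. Let $p_N$ be the infimum, over surfaces satisfying~\eqref{eq:delta}, of its probability of being perfectly accurate. There is a constant $c>0$, not depending on the method, such that:
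\begin{enumerate}
\item[(a)] if $M_N\to\infty$ and $g\le ch_N$, then $p_N\to0$;
\item[(b)] if $M_N$ is bounded away from $0$ and $\infty$, and $g/h_N$ is bounded above, then $\limsup p_N<1$;
\item[(c)] if $\tau>0$ and $\liminf N(g_-/\tau)^{(q+1)/2}>0$, then $\limsup p_N<1$.
\end{enumerate}
\end{theorem}

Both theorems apply along subsequences, so they combine as follows.

\begin{corollary}
In the setting of Theorem~\ref{th:lower}, $p_N\to1$ is achievable
\begin{itemize}
\item when $M_N\to\infty$: if $g\ge Ch_N$, and not if $g\le ch_N$;
\item when $M_N$ is of order one: if and only if $g/h_N\to+\infty$;
\item when $M_N\to0$: if and only if $g_-\ll\tau N^{-2/(q+1)}$.
\end{itemize}
In each case TSC achieves it under the stated sufficient condition.
\end{corollary}

The last regime occurs exactly when
\[
D\ge2d+2\qquad\text{and}\qquad\tau\gg N^{-\frac{2(D-2d-1)}{d(D-d+1)}} .
\]
In such dimensions the critical gap first grows with the jitter and then becomes negative. The reason is that round tubes can touch only along a small part of their boundaries, while the rest of each boundary is enough to locate the surface.

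\section{Extensions}
\label{sec:ext}

The proof of Theorem~\ref{th:upper} gives the following with only a change of constants.
\begin{itemize}
\item \emph{Sampling.} The distributions $\Psi_k$ are used only up to constant factors. They may have any densities with respect to the uniform distributions that lie between two known positive constants.
\item \emph{Number of clusters.} TSC uses $K$ only to set $\theta,\sigma,\gamma,A$, so an upper bound on $K$ is enough.
\item \emph{Confidence.} The term $1/N$ may be replaced by any fixed power of $1/N$ by increasing $A$.
\end{itemize}
We make no claim about surfaces with boundary, tubes cut by the faces of the cube, outliers, or unknown $\tau$. Nor do we treat jitter between $\tau_0$ and the reach, which~\cite{ACL} allows and where~\eqref{eq:hosc} reduces to the condition for SC.

\appendix
\section{Preliminaries}
\label{sec:prelim}

From here on, $C$ and $c$ are positive constants that depend only on $d,D,K,\zeta,\kappa$ and may change from line to line. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$.

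\subsection{A Large Deviations Bound}

\begin{lemma}\label{lem:hit}
Draw $n$ independent points from a distribution $\Psi$. Let $R$ be a measurable set. Let $\mathcal V$ be a finite class of measurable sets, of VC dimension at most $v$, such that $\Psi(V\cap R)\ge a\Psi(R)>0$ for all $V\in\mathcal V$. Then the probability that some $V\cap R$ contains no point is at most $C'\exp(-c'n\Psi(R))$, where $C',c'>0$ depend only on $v$ and $a$.
\end{lemma}

\begin{proof}
Given that $m$ points fall in $R$, they are independent with law $\Psi(\cdot\mid R)$. By the Vapnik--Chervonenkis inequality and Sauer's lemma~\cite[Chs.~12--13]{DGL}, the conditional probability is at most $8(m+1)^v\exp(-ma^2/128)\le C'\exp(-c''m)$. It remains to average over the binomial variable $m$.
\end{proof}

\subsection{Some Geometrical Results}

Fix $S\in\cS$. Let $f_S=\dist(\cdot,S)$, let $\pi$ be the nearest-point projection onto $S$, and let $T_s$ be the linear tangent space at $s\in S$. We use the following standard facts.
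\begin{enumerate}
\item[(G1)] $|P_{T_s}^\perp(s'-s)|\le|s'-s|^2/2$ for $s,s'\in S$ \cite[Th.~4.18]{Fed}.
\item[(G2)] For $|v|<1$, we have $\pi(s+v)=s$ if and only if $v\perp T_s$. The map $\pi$ is $2$-Lipschitz on $\{f_S\le1/2\}$ \cite[Th.~4.8]{Fed}.
\item[(G3)] $\Delta(T_s,T_{s'})\le|s-s'|$. Indeed, the largest principal angle $\phi$ satisfies $\sin(\phi/2)\le|s-s'|/2$ \cite{BLW}, and $\Delta(T_s,T_{s'})=\sin\phi$.
\item[(G4)] The map $s'\mapsto P_{T_s}(s'-s)$ is injective on $\{s'\in S:|s'-s|<1/4\}$. Its image contains $\{u\in T_s:|u|<1/8\}$, and its inverse $\varphi_s$ is $\sqrt2$-Lipschitz (\cite[Lem.~2]{ACL}, after~\cite{NSW}). By (G1), $|\varphi_s(u)-s-u|\le|u|^2$.
\item[(G5)] On normal vectors $v$ with $|v|\le1/2$, the map $(s,v)\mapsto s+v$ is injective, with Jacobian between $(1-|v|)^d$ and $(1+|v|)^d$. With (G4), this gives $\vol_d(S)\asymp1$. For $\tau>0$, the $\tau$-tube has volume $\asymp\tau^q$. Its uniform distribution is within a constant factor of the law of $s+v$, where $s$ is uniform on $S$ and $v$ is uniform in the normal ball of radius $\tau$.
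\end{enumerate}
Expanding the square and using (G1) and (G2), we get
\begin{equation}\label{eq:growth}
|x-s'|^2\ge f_S(x)^2+(1-f_S(x))\,|s'-\pi(x)|^2,\qquad s'\in S,\quad f_S(x)<1 .
\end{equation}

The first lemma says that a tube is close to a flat one, with an error that does not involve its thickness.

\begin{lemma}\label{lem:flat}
Let $f_S(y)\le1/4$, $s=\pi(y)$ and $|u|<1/8$. Then
\[
\Big|\,f_S(y+u)-|P_{T_s}^\perp(y+u-s)|\,\Big|\le2|u|^2 .
\]
\end{lemma}

\begin{proof}
Let $x=y+u$. By (G2), $|\pi(x)-s|\le2|u|$, so (G1) gives $|P_{T_s}^\perp(x-s)|\le f_S(x)+2|u|^2$. Conversely, $P_{T_s}(x-s)=P_{T_s}u$, so (G4) gives $f_S(x)\le|x-\varphi_s(P_{T_s}u)|\le|P_{T_s}^\perp(x-s)|+|u|^2$.
\end{proof}

Next, a cross-section of one tube can come close to another tube in only one place. We write $f_k$ and $\pi_k$ for the distance to $S_k$ and the projection onto $S_k$.

\begin{lemma}\label{lem:contact}
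Let $\tau>0$, $t>0$, $t\ge g_-$ and $k\ne\ell$.
\begin{enumerate}
\item[(i)] If $t\le\tau$ and $s\in S_k$, the set $\{x\in B(s,\tau+t):f_\ell(x)\le\tau+t\}$ is contained in a ball of radius $4\sqrt{\tau t}$.
\item[(ii)] $\Psi_k(f_\ell\le\tau+t)\lesssim(t/\tau)^{(q+1)/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take $x$ in the set and let $s'=\pi_\ell(x)$. Then $2\tau-t\le f_\ell(s)\le|s-s'|\le2\tau+2t$. By~\eqref{eq:growth},
\[
(1-4\tau)\,|s'-\pi_\ell(s)|^2\le(2\tau+2t)^2-(2\tau-t)^2\le15\tau t .
\]
By the parallelogram law,
\[
|2x-s-s'|^2=2|x-s|^2+2|x-s'|^2-|s-s'|^2\le15\tau t .
\]
Hence $x$ is within $4\sqrt{\tau t}$ of $(s+\pi_\ell(s))/2$.

(ii) We may assume $t\le\tau/4$. Fix $s\in S_k$ and consider normal vectors $v$ with $|v|\le\tau$ and $f_\ell(s+v)\le\tau+t$. They satisfy $|v|\ge\delta-\tau-t\ge\tau-2t$, and by (i) they lie in a ball of radius $4\sqrt{\tau t}$. In polar coordinates, their $q$-dimensional volume is $\lesssim t(\tau t)^{(q-1)/2}$. We conclude with (G5).
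\end{proof}

The last two lemmas concern the residual~\eqref{eq:Phi}. It is at most $\tau$ on the tube when $(z,T)$ is correct, up to discretization. Otherwise it exceeds $\tau$ on a sizeable part of the tube.

\begin{lemma}\label{lem:fit}
Let $s\in S$, $|z-s|\le\omega$ and $\Delta(T,T_s)\le\omega$, with $\omega\le1/100$. Then $\Phi_{z,T}(y)\le\tau+4\omega$ for all $y\in B(z,1/4)$ with $f_S(y)\le\tau$.
\end{lemma}

\begin{proof}
Let $a=|\pi(y)-s|\le1/3$. By (G1), $|P_{T_s}^\perp(y-s)|\le\tau+a^2/2$. By (G1) and (G3), $|P_{T_s}(y-s)|\ge a-a^2/2-\tau a\ge a/\sqrt2$. Thus $\Phi_{s,T_s}(y)\le\tau$. Replacing $(s,T_s)$ by $(z,T)$ changes each term of~\eqref{eq:Phi} by at most $2\omega$.
\end{proof}

A \emph{cap} at $s$ is a set of the form $\{\nu\perp T_s:|\nu|=1,\ \ip{\nu}{\nu_0}\ge1/2\}$, where $\nu_0$ is a unit normal at $s$.

\begin{lemma}\label{lem:misfit}
Let $0<f_S(z)\le\tau$ and $s_0=\pi(z)$. For a $d$-dimensional subspace $T$, define
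\[
b=b(z,T)=\frac{\sqrt{f_S(z)}}{6}\vee\frac{\Delta(T,T_{s_0})}{72}\le\frac1{72}.
\]
There is a set $E\subset S\cap B(s_0,2b)$ with $\vol_d(E)\gtrsim b^d$, and a cap at each $s\in E$, such that
\[
\Phi_{z,T}(s+\rho\nu)\ge\rho+2b^2\qquad\text{for all $\nu$ in the cap and all $\rho\in[0,\tau]$.}
\]
\end{lemma}

\begin{proof}
Take any $s\in S$, and let $w=P_T^\perp(s-z)$ and $\alpha=\Delta(T,T_s)$. A unit normal $\nu$ at $s$ satisfies $|P_T\nu|\le\alpha$. If $\alpha^2\le3/4$, then $|P_{T_s}^\perp w|\ge|w|/2$. On the cap centered at the direction of $P_{T_s}^\perp w$ (any cap if $w=0$), we then have
\[
|w+\rho P_T^\perp\nu|\ge\ip w\nu+\rho|P_T^\perp\nu|^2\ge|w|/4+\rho-\tau\alpha^2 .
\]
If $\alpha^2>3/4$, then on any cap $|w+\rho P_T^\perp\nu|\ge|w|-\rho\ge|w|+\rho-3\tau\alpha^2$. Also, $|P_T(s+\rho\nu-z)|\le|s-z|+\tau\alpha$. In both cases, on the cap,
\begin{equation}\label{eq:key}
\Phi_{z,T}(s+\rho\nu)\ge\rho+|w|/4-2|s-z|^2-4\tau\alpha^2 .
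\end{equation}

We now choose $s$. Let $\alpha_0=\Delta(T,T_{s_0})$ and $w_0=P_T^\perp(s_0-z)$, so that $|w_0|\ge f_S(z)(1-\alpha_0^2)^{1/2}\ge f_S(z)-\tau\alpha_0^2$. The restriction of $P_T^\perp$ to $T_{s_0}$ has norm $\alpha_0$. Its top singular vector $u_0$ therefore satisfies $|P_T^\perp u|\ge\alpha_0|\ip u{u_0}|$ for all $u\in T_{s_0}$. Let $E$ be the image under $\varphi_{s_0}$ of
\[
\{u\in T_{s_0}:\ |u|\le b,\ |\ip u{u_0}|\ge b/2,\ \ip{w_0}{P_T^\perp u}\ge0\}.
\]
By the symmetry $u\mapsto-u$, this set has volume $\gtrsim b^d$. So does $E$, since projections do not increase volume.

For $s=\varphi_{s_0}(u)\in E$ we have $|s-s_0|\le1.1b$. The definition of $b$ gives $\alpha_0\le72b$ and $f_S(z)\vee(\alpha_0b/2)=36b^2$. Using $\tau\le10^{-5}$, (G3) and (G4),
\begin{align*}
|w|&\ge\big(|w_0|\vee|P_T^\perp u|\big)-b^2\ge36b^2-\tau(72b)^2-b^2\ge34b^2,\\
2|s-z|^2&\le4(1.1b)^2+4f_S(z)^2\le(4.84+144\tau)b^2\le5b^2,\\
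4\tau\alpha^2&\le4\tau(74b)^2\le b^2 .
\end{align*}
Substituting in~\eqref{eq:key} proves the lemma.
\end{proof}

\section{Main Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{th:upper}}
\label{sec:upper}

We first fix the constants. Let
\[
\sigma=50K\sqrt\theta,\qquad\beta=\frac\theta{4K},\qquad\gamma=\frac{\beta^K}{8K}.
\]
Choose $\theta$ so small that $\sigma\le1/10$ and, when $q\ge2$,
\begin{equation}\label{eq:caps}
\text{$K$ sets of diameter at most $24\sqrt\sigma$ cover at most half the area of a cap.}
\end{equation}
The constant $A\ge1$ is chosen in Proposition~\ref{prp:complete}. We take $N$ large throughout. By~\eqref{eq:eps}, $\eps\to0$ uniformly in $\tau$, and $\eta\ge N^{-2/d}\ge N\omega$. In particular, $\Pi(y,T)\subset B(y,2\eps)$. Let $U=\bigcup_kU_k$ and $f=\min_kf_k$.

We start with Step 1, and show that $\hat U$ covers $U$.

\begin{proposition}\label{prp:complete}
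If $A$ is large enough, then with probability at least $1-1/N$, the set $\hat U$ contains every grid point within distance $\omega$ of $U$.
\end{proposition}

\begin{proof}
Let $y\in\cG$ be within $\omega$ of $y_0=s+v_0$, where $s\in S_k$, $v_0\perp T_s$ and $|v_0|\le\tau$. Choose $T\in\cT$ with $\Delta(T,T_s)\le\omega$. For the cell of $\Pi(y,T)$ indexed by $u$, consider the points $x=\varphi_s(u')+v$ with
\[
u'\in T_s,\quad|u'-P_{T_s}u|\le\gamma\eps/2,\qquad v\perp T_s,\quad|v|\le\tau,\quad|v-v_0|\le\eta .
\]
They belong to $U_k$. They satisfy $P_{T_s}(x-y_0)=u'$ and $|P_{T_s}^\perp(x-y_0)|\le2\eta$, so they also belong to the cell. If $\tau>0$, they fill a volume $\gtrsim\eps^d(\eta\wedge\tau)^q$, by Fubini's theorem. If $\tau=0$, they fill a $d$-dimensional volume $\gtrsim\eps^d$. By (G5) and~\eqref{eq:eps}, the cell has $\Psi_k$-measure at least $cA\log N/N$, where $c$ does not depend on $A$.

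Suppose now that the clusters are thick and $q=1$, and let $\Delta(T,T')\le2\tau/(\gamma\eps)$. Write $v_0=|v_0|\nu$ with $\nu$ a unit normal. Consider the points $x=y_0-\eta\nu+u$ with
\[
|P_{T'}u|\le\gamma\eps/4,\qquad|P_{T'}^\perp u|\le\eta,\qquad\ip u\nu\le0 .
\]
They lie in $\Pi(y,T')$ and, by symmetry, fill a volume $\gtrsim\eps^d\eta$. Since $|P_{T'}\nu|\le2\tau/(\gamma\eps)+\omega$, we have $|\ip u\nu|\le\tau/2+2\eta$. As $\tau\ge12\eta$, this gives $|\ip{x-s}\nu|\le\tau-\eta$. Also $|P_{T_s}(x-s)|\le\eps$, so $x\in U_k$ by (G4). Thus $\Pi(y,T')$ also has $\Psi_k$-measure at least $cA\log N/N$.

Each of these cells and plates misses $\cX_k$ with probability at most $N^{-cA/(K\zeta)}$. Their number is at most $N^C$, with $C$ independent of $A$. The union bound finishes the proof.
\end{proof}

Call this event $\Omega$. In the other direction, a plate may be full because it cuts obliquely through several tubes. We show that its center is close to one of them even so. For $y\notin U$, define
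\[
I(y)=\{k:f_k(y)\le\tau+2\eps\},\qquad n_k=\frac{y-\pi_k(y)}{f_k(y)},\qquad F_k(u)=f_k(y)+\ip{n_k}u\quad(k\in I(y)).
\]
Only tubes with $k\in I(y)$ can meet a plate centered at $y$. Note that $F_k(u)$ is the component along $n_k$ of the vector $P_{T_s}^\perp(y+u-s)$ in Lemma~\ref{lem:flat}.

\begin{proposition}\label{prp:sound}
Let $\tau'=\tau+6\eta$. If $y\notin U$ and $\Pi(y,T)$ is full, there is $k\in I(y)$ such that
\[
f_k(y)\le(1+\theta)\tau'\qquad\text{and}\qquad|P_Tn_k|\le\tau'/(2\gamma\eps).
\]
In particular, on $\hat U$ we have $f\le\tau+24\eta$ in the thin case and $f\le(1+2\theta)\tau$ in the thick case.
\end{proposition}

\begin{proof}
Let $a_k=|P_Tn_k|$. If $x\in\Pi(y,T)\cap U_k$ and $u=P_T(x-y)$, then $f_k(y+u)\le\tau+4\eta$, so $|F_k(u)|\le\tau'$ by Lemma~\ref{lem:flat}. Since the plate is full, every point of the disc of radius $\eps/2$ in $T$ is within $2\gamma\eps$ of such a $u$. The disc is therefore covered by the planks
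\[
\{u\in T:|F_k(u)|\le\tau'+2\gamma\eps a_k\},\qquad k\in I(y).
\]
The $k$th plank has width $2\tau'/a_k+4\gamma\eps$. (If $a_k=0$, it is empty or all of $T$.)

Let $r_j=\beta^j\eps/2$ for $0\le j\le K$, so that $r_j\ge r_K=4K\gamma\eps$. By Bang's theorem~\cite{Bang}, planks that cover a ball have total width at least its diameter. Hence, for each $j$, some plank $k$ meets the disc of radius $r_j$ and has width at least $2r_j/K$. These two properties give
\[
f_k(y)\le\tau'+2a_kr_j,\qquad a_k\le2K\tau'/r_j .
\]
There are $K+1$ radii, so the same $k$ occurs for two indices $i<j$. For that $k$,
\[
f_k(y)\le\tau'(1+4Kr_j/r_i)\le(1+\theta)\tau',\qquad a_k\le2K\tau'/r_K=\tau'/(2\gamma\eps).
\]
The last assertion follows from $(1+\theta)\tau'\le\tau+\theta\tau+12\eta$.
\end{proof}

In codimension one, the additional test in Step 1 removes the error of order $\theta\tau$.

\begin{proposition}\label{prp:codim1}
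If the clusters are thick, $q=1$ and $g\ge80\eta$, then $f\le\tau+30\eta$ on $\hat U$.
\end{proposition}

\begin{proof}
Suppose that $y$ is accepted with direction $T$ and that $f(y)>\tau+30\eta$. Write $f_\ell(y)=\tau+t_\ell$ and $T_\ell=n_\ell^\perp$ for $\ell\in I(y)$. Number the surfaces so that $S_1$ is the nearest. Then $30\eta<t_1\le t_\ell\le2\eps$. We claim that
\begin{equation}\label{eq:parallel}
|P_{T_1}n_\ell|\le t_\ell/(2\eps),\qquad\ell\in I(y).
\end{equation}
This is trivial for $\ell=1$, so let $\ell\ne1$. For $u\in T_1$ with $|u|\le4\eps$, we have $|u-t_1n_1|^2\le20\eta$. Lemma~\ref{lem:flat} gives $f_1(y+u-t_1n_1)\le\tau+40\eta$, so $f_\ell\ge\delta-\tau-40\eta$ at that point. Since $q=1$, Lemma~\ref{lem:flat} applied to $S_\ell$ then gives
\[
|F_\ell(u-t_1n_1)|\ge\delta-\tau-80\eta\ge\tau>0 .
\]
At $u=0$, the affine function $u\mapsto F_\ell(u-t_1n_1)$ takes a value in $[\tau,\tau+2t_\ell]$. By continuity it is at least $\tau$ on the whole disc of radius $4\eps$. Its slope is thus at most $2t_\ell/(4\eps)$, which is~\eqref{eq:parallel}.

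Choose $T'\in\cT$ with $\Delta(T',T_1)\le\omega$. For $x\in\Pi(y,T')$ and $\ell\in I(y)$, Lemma~\ref{lem:flat} and~\eqref{eq:parallel} give
\[
f_\ell(x)\ge\tau+t_\ell-\eps\Big(\frac{t_\ell}{2\eps}+\omega\Big)-4\eta-8\eta>\tau .
\]
So $\Pi(y,T')$ contains no data point. On the other hand, the index $k$ of Proposition~\ref{prp:sound} has $t_k\le2\theta\tau$, and therefore
\[
\Delta(T,T')\le\Delta(T,T_k)+\Delta(T_k,T_1)+\omega=|P_Tn_k|+|P_{T_1}n_k|+\omega\le\frac\tau{\gamma\eps}+\frac{\theta\tau}\eps+\omega\le\frac{2\tau}{\gamma\eps}.
\]
This contradicts the acceptance of $y$.
\end{proof}

\paragraph{Thin clusters, or codimension one.}
Suppose that $\Omega$ holds and $g\ge80\eta$. Each point of $\hat U$ is within $30\eta$ of some $U_k$. Points near different tubes are at least $20\eta$ apart, so they are not linked. Because $U_k$ is connected, the grid points within $\omega$ of $U_k$ all lie in one component. These include the point of $\hat U$ nearest to any $x\in\cX_k$. Hence Step 2 is perfectly accurate.

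It remains to compare $\eta$ with $h_N$. In the thin case, \eqref{eq:eps} gives $\tau\lesssim\eta\lesssim(\log N/N)^{2/d}$, so $N^2\tau^d\lesssim\log^2N$ and $M_N\ge N^{1/3}$. In the thick case with $q=1$, we have $\eta=(A\tau\log N/N)^{2/(d+2)}$ and $M_N\ge N^{d/(d+2)}\ge N^{1/3}$. In both cases $\lambda_N\asymp\log N$ and $\eta\lesssim h_N$. This proves (a), and (b) is trivial because $M_N\ge1$.

\paragraph{Thick clusters in codimension at least two.}
Part (b) is trivial for large $N$ if $g_->\theta\tau$. We therefore assume from now on that the clusters are thick, $q\ge2$ and $g_-\le\theta\tau$.

\begin{proposition}\label{prp:core}
On $\Omega$, Step 3 finds exactly $K$ components. After renumbering, $\hat S_k$ contains all grid points within $\omega$ of $S_k$, and $f_k\le\sigma\tau$ on $\hat S_k$.
\end{proposition}

\begin{proof}
If $z\in\cG$ is within $\omega$ of $S_k$, then every point of $B(z,\tau)$ is within $\omega$ of $U_k$, so $z\in\hat S$.

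Conversely, let $z\in\hat S$ and $t=3\theta\tau$. By Proposition~\ref{prp:sound}, $f_k(z)\le\tau+t$ for some $k$. Write $z=s+f_k(z)\nu$, with $s\in S_k$ and $\nu$ a unit normal. As $q\ge2$, we can take unit normals $\nu_1,\dots,\nu_K$ in order along a great circle through $\nu$, with $\nu_j$ at angle $24j\sqrt\theta$ from $\nu$. The points $x_j=s+(\tau+t)\nu_j$ satisfy $f_k(x_j)=\tau+t$, and they are at least $15\sqrt\theta\,\tau>8\sqrt{\tau t}$ apart. By Lemma~\ref{lem:contact}(i), each $\ell\ne k$ has $f_\ell(x_j)\le\tau+t$ for at most one $j$. Hence $f(x_j)=\tau+t$ for some $j$.

A grid point $y$ within $\omega$ of this $x_j$ has $f(y)>(1+2\theta)\tau$, so $y\notin\hat U$. Since $z\in\hat S$,
\[
\tau<|y-z|\le\omega+48K\sqrt\theta\,\tau+(\tau+t-f_k(z)).
\]
Thus $f_k(z)\le(4\theta+48K\sqrt\theta)\tau\le\sigma\tau$. Finally, the sets $\{z\in\hat S:f_k(z)\le\sigma\tau\}$ are more than $\tau$ apart, and each is connected in the graph of Step 3 because $S_k$ is connected.
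\end{proof}

Define the deterministic sets
\[
W_k=\{y:f_\ell(y)>(1+2\sigma)\tau\ \text{for all }\ell\ne k\},\qquad
V_{z,T}=\{y\in B(z,1/4):\Phi_{z,T}(y)>\tau+4\omega\}.
\]
On $\Omega$, Proposition~\ref{prp:core} gives $\cX_k\cap W_k\subset\cY_k\subset\cX_k$. By Lemma~\ref{lem:fit}, $\tilde S_k$ then contains all grid points within $\omega$ of $S_k$. Each $x\in\cX_\ell$ is therefore within $\tau+\omega$ of $\tilde S_\ell$. If Step 6 assigns $x$ to some $k\ne\ell$, the following event must occur:
\begin{quote}
$\cE_k(x)$: there is $(z,T)\in\cG\times\cT$, with $f_k(z)\le\sigma\tau$ and $|z-x|\le\tau+\omega$, such that $V_{z,T}\cap W_k$ contains no point of $\cX_k$.
\end{quote}
For fixed $x$, this event depends only on $\cX_k$. Let $h_0=(\tau/N)^{2/(d+2)}$. Since $\tau\ge\eta\ge N^{-2/d}$, we have $h_0\ge N\omega$ and $M_N=N(h_0/\tau)^{(q+1)/2}$.

\begin{proposition}\label{prp:tail}
If $x$ is a fixed point with $f_k(x)=\tau+t$ and $t\ge h_0$, then
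\[
\mathbb P(\cE_k(x))\le C\exp\big(-c\,(t/h_0)^{1+d/2}\big).
\]
\end{proposition}

\begin{proof}
Consider a pair $(z,T)$ with $f_k(z)\le\sigma\tau$ and $|z-x|\le\tau+\omega$; if there is none, there is nothing to prove. Then $t\le f_k(z)+\omega$, so $t\le\tau$ and $f_k(z)\ge t/2$. With $b=b(z,T)$ as in Lemma~\ref{lem:misfit}, this gives $b\ge b_0:=\sqrt{t/72}$. Moreover, $|x-\pi_k(z)|\le f_k(x)+f_k(z)$, so~\eqref{eq:growth} yields
\[
(1-2\tau)\,|\pi_k(z)-\pi_k(x)|^2\le5\tau f_k(z).
\]
Hence $|\pi_k(z)-\pi_k(x)|\le6b$, and the set $E$ of Lemma~\ref{lem:misfit} lies in $B(\pi_k(x),8b)$.

Let $b_j=2^jb_0$, and group the pairs according to the $j\ge0$ for which $b_j\le b<2b_j$. Only indices with $b_j\le1/72$ occur. Let
\[
R_j=\big\{y\in W_k:\ \tau-(b_j^2\wedge(\tau/2))\le f_k(y)\le\tau,\ \ |\pi_k(y)-\pi_k(x)|\le16b_j\big\}.
\]
By (G4) and (G5), $\Psi_k(R_j)\lesssim m_j:=b_j^d\,(1\wedge(b_j^2/\tau))$.

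Take a pair in group $j$, a point $s\in E$, and $\rho$ between $\tau-(b_j^2\wedge(\tau/2))$ and $\tau$. For $\nu$ in the cap given by Lemma~\ref{lem:misfit}, the point $y=s+\rho\nu$ satisfies
\[
\Phi_{z,T}(y)\ge\tau+b_0^2>\tau+4\omega,\qquad|y-z|\le2b+2\tau\le1/4 .
\]
So $y\in V_{z,T}$. By Lemma~\ref{lem:contact}(i), applied with $2\sigma\tau$ in place of $t$, the directions $\nu$ for which $y\notin W_k$ lie in $K-1$ sets of diameter at most $8\sqrt{2\sigma}\,\tau/\rho\le24\sqrt\sigma$. By~\eqref{eq:caps}, at least half of the cap remains. Integrating over $s$ and $\rho$ with (G5), we obtain $\Psi_k(V_{z,T}\cap R_j)\gtrsim m_j$.

Each $V_{z,T}$ is defined by two polynomial inequalities of degree at most four, so these sets form a class whose VC dimension is bounded in terms of $D$. Applying Lemma~\ref{lem:hit} to each group,
\[
\mathbb P(\cE_k(x))\le\sum_{j\ge0}C\exp(-cNm_j).
\]
Since $b_0^2\le\tau$, we have $Nm_j\ge2^jNb_0^{d+2}/\tau\gtrsim2^j(t/h_0)^{1+d/2}$. The result follows.
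\end{proof}

We can now conclude. The clusters are independent, so TSC fails with probability at most
\[
\frac1N+\sum_{k\ne\ell}N_\ell\int\mathbb P(\cE_k(x))\,\Psi_\ell(dx).
\]
Let $t_0\ge h_0\vee g_-$. Split the region $\{f_k\ge\tau+t_0\}$ into the layers $\{2^jt_0\le f_k-\tau<2^{j+1}t_0\}$. By Lemma~\ref{lem:contact}(ii) and Proposition~\ref{prp:tail}, this region contributes at most
\begin{equation}\label{eq:sum}
CM_N\sum_{j\ge0}\Big(\frac{2^jt_0}{h_0}\Big)^{\frac{q+1}2}\exp\Big(-c\Big(\frac{2^jt_0}{h_0}\Big)^{1+\frac d2}\Big)
\le CM_N\exp\Big(-c\Big(\frac{t_0}{h_0}\Big)^{1+\frac d2}\Big).
\end{equation}

For (a), take $t_0=g$, so that the region contains all of $U_\ell$. Since $g\ge h_N\ge h_0\lambda_N^{2/(d+2)}$, we have $(g/h_0)^{1+d/2}\ge\lambda_Ng/h_N$. Also $M_N\le\exp(\lambda_N)$, and this factor is absorbed by the exponential once $g/h_N$ exceeds a large constant.

For (b), take $t_0=h_0\vee g_-$. Then~\eqref{eq:sum} is at most $CM_N$. By Lemma~\ref{lem:contact}(ii), the remaining region $\{f_k<\tau+t_0\}$ contributes at most
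\[
CN(t_0/\tau)^{(q+1)/2}\le CM_N+CN(g_-/\tau)^{(q+1)/2}.
\]
This completes the proof of Theorem~\ref{th:upper}.\qed

\subsection{Proof of Theorem~\ref{th:lower}}

We construct $S_1$ and $S_2$. The other surfaces are fixed unit spheres far from these two and from each other, and their points are revealed to the method. The configuration is translated into the cube, which is possible when $\kappa$ is large. Let $n=N/K$ and let $\mathbf e$ be the $(d+1)$st coordinate vector. When $\tau=0$, volume means $d$-dimensional volume.

Dilating the boundary of a smooth convex body with a flat face, we obtain a surface $S^\circ\subset\R^{d+1}\times\{0\}$ that lies in $\{x_{d+1}\le0\}$, has reach greater than $4$, and satisfies $S^\circ\cap[-5,5]^D=[-5,5]^d\times\{0\}$.

\paragraph{The surfaces for (a) and (b).}
Let $t$ be a positive constant multiple of $h_N$ with $t\ge g$, to be chosen below. Note that $t\to0$. Fix a smooth $\psi:\R^d\to[0,1]$ that equals $1$ on $[-1/8,1/8]^d$ and vanishes outside $[-1/4,1/4]^d$. Partition $[0,1)^d$ into $J=r^{-d}$ cubes $Q_j$ with side $r$ and centers $u_j$. For $\xi\in\{-1,1\}^J$, let
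\[
\psi_\xi(u)=\big(t+(t\wedge\tau)\big)\sum_j\xi_j\,\psi\big((u-u_j)/r\big).
\]
We take $C_1\sqrt t\le r\le2C_1\sqrt t$, where $C_1\ge1$ depends only on $\psi$ and ensures $|\nabla\psi_\xi|\le\sqrt t$ and $\|\nabla^2\psi_\xi\|\le1/4$. To define $S_1^\xi$, replace the piece $[0,1]^d\times\{0\}$ of $S^\circ$ by the graph of $\psi_\xi$ in the direction $\mathbf e$, and translate by $-(\tau+t)\mathbf e$. Let $S_2^\xi$ be the mirror image of $S_1^{-\xi}$ in $\{x_{d+1}=0\}$. The facing parts of the two surfaces are the graphs of $\psi_\xi-(\tau+t)$ and $\psi_\xi+(\tau+t)$.

We check the reach with~\cite[Th.~4.19]{Fed}. It states that if a diffeomorphism of $\R^D$, its inverse and its derivative have Lipschitz constants $l_1,l_2,l_3$, then it maps a set of reach greater than $a$ to a set of reach at least $(l_1/a+l_3)^{-1}l_2^{-2}$. Apply this with $a=4$ to $x\mapsto x+\psi_\xi(x_1,\dots,x_d)\chi(x_{d+1})\mathbf e$, where $\chi$ is a fixed smooth function supported in $[-1,1]$ with $\chi(0)=1$. Here $l_1,l_2\to1$ and $l_3\le1/2$ for large $N$, so the reach is at least one.

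The function $x_{d+1}-\psi_\xi(x_1,\dots,x_d)$ is $\sqrt{1+t}$-Lipschitz. It is at most $-(\tau+t)$ on $S_1^\xi$ and at least $\tau+t$ on $S_2^\xi$. Therefore
\[
\dist(S_1^\xi,S_2^\xi)\ge\frac{2(\tau+t)}{\sqrt{1+t}}\ge2\tau+t\ge\delta ,
\]
and the tubes $U_1^\xi$ and $U_2^\xi$ are disjoint.

Call $\cC_j=Q_j\times[-1,1]^q$ the $j$th column. A normal vector of length at most $\tau$ to one of the graphs has a component in $\R^d$ of length at most $\tau\sqrt t<r/4$, and this component vanishes off the bumps. So $U_k^\xi\cap\cC_j$ is the union of the normal discs based on the graph over $Q_j$. It depends on $\xi$ only through $\xi_j$, and changing $\xi_j$ reflects it. Outside the columns, the tubes do not depend on $\xi$. Hence all the tubes $U_k^\xi$ have the same volume.

\paragraph{Ambiguous columns.}
Let $U_k^+$ and $U_k^-$ be the tubes with all signs equal to $+1$ and to $-1$. Define
\[
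G_k=U_k^+\cap U_k^-,\qquad Z=U_1^+\cap U_2^- .
\]
A point of $G_k$ lies in $U_k^\xi$ for every $\xi$. A point of $Z\cap\cC_j$ lies in $U_1^\xi$ if $\xi_j=1$, and in $U_2^\xi$ if $\xi_j=-1$. In particular, $Z$ is disjoint from $G_1\cup G_2$.

Let $p$ and $p'$ be the volumes of $(U_k^\xi\cap\cC_j)\setminus G_k$ and of $Z\cap\cC_j$, divided by the volume of a tube. By symmetry, they do not depend on $j$, $k$ or $\xi$. We have
\begin{equation}\label{eq:pp}
p\lesssim r^d\,(1\wedge(t/\tau)),\qquad p'\gtrsim r^d\,(1\wedge(t/\tau))^{(q+1)/2},
\end{equation}
with constants that do not depend on $t/h_N$. For the first bound, note that changing $\xi$ moves a surface by at most $4t$. So every point within $\tau-4t$ of $S_k^\xi$ lies in $G_k$, and (G5) applies. For the second, consider the part of $Q_j$ where the bump is maximal. Above it, the cross-sections of $U_1^+$ and $U_2^-$ contain $q$-dimensional balls of radius $\tau$ whose centers are $2(\tau-(t\wedge\tau))$ apart. These balls share a fraction $\gtrsim(1\wedge(t/\tau))^{(q+1)/2}$ of their volume. When $\tau=0$, the two surfaces coincide there.

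Draw $\xi$ uniformly at random, and then draw the data. It is enough to bound the probability of success in this experiment. Call a column \emph{ambiguous} if it contains exactly one data point outside $G_1\cup G_2$, and that point lies in $Z$. This is a property of the data alone. Let $L_+$ and $L_-$ be the numbers of ambiguous columns with $\xi_j=1$ and with $\xi_j=-1$.

Because all tubes have the same volume, the law of $\xi$ given the data is uniform over the sign vectors for which each of the two tubes contains $n$ data points. Permuting the signs of the ambiguous columns preserves this property. Condition on the data, on the signs of the other columns, and on $L_+$. There are then $\binom{L_++L_-}{L_+}$ equally likely labelings. They give distinct partitions as soon as some point of the two clusters lies outside the columns, which has probability tending to one. Hence
\begin{equation}\label{eq:bayes}
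p_N\le\mathbb E\left[\binom{L_++L_-}{L_+}^{-1}\right]+o(1).
\end{equation}

\paragraph{Counting the ambiguous columns.}
By~\eqref{eq:M},
\begin{equation}\label{eq:hid}
Nh_N^{d/2}(1\wedge(h_N/\tau))=\lambda_N,\qquad N(1\wedge(h_N/\tau))^{(q+1)/2}\ge M_N .
\end{equation}
With~\eqref{eq:pp}, this gives $np=O(\log N)$, and so $np^2\to0$. Write $(n)_a$ for the falling factorial. For fixed integers $a,b\ge0$ with $m=a+b$, and since $J\to\infty$,
\[
\mathbb E\big[(L_+)_a(L_-)_b\big]=(J)_m\,2^{-m}(n)_a(n)_b\,(p')^m(1-mp)^{2n-m}=(1+o(1))\,\mu^m,
\]
where $\mu=\frac12Jnp'\exp(-2np)$. If $\mu\to\infty$, Chebyshev's inequality shows that $L_+$ and $L_-$ tend to infinity in probability, and~\eqref{eq:bayes} gives $p_N\to0$. If $\mu$ has a positive finite limit, the method of moments shows that $(L_+,L_-)$ converges to a pair of independent Poisson variables with positive mean. Both are then nonzero with probability bounded away from zero, and~\eqref{eq:bayes} gives $\limsup p_N<1$.

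For (a), take $t=ch_N$. By~\eqref{eq:pp} and~\eqref{eq:hid}, $2np\le Cc^{d/2}\lambda_N\le\lambda_N/2$ if $c$ is small enough. Then $\mu\gtrsim M_N/\sqrt{3+M_N}\to\infty$.

For (b), take $t=C_2h_N$, with $C_2\ge1$ such that $g\le t$. Now $\lambda_N$ and $np$ are bounded, so $\mu$ is bounded away from zero. Every subsequence has a further subsequence along which $\mu$ converges in $(0,\infty]$, and the claim follows.

\paragraph{Overlapping tubes.}
For (c), let $S_1=S^\circ-(\delta/2)\mathbf e$ and let $S_2$ be its mirror image in $\{x_{d+1}=0\}$. Above the flat face, the cross-sections of the tubes are balls of radius $\tau$ with centers $2\tau-g_-$ apart. Thus $\Psi_k(U_1\cap U_2)\gtrsim(g_-/\tau)^{(q+1)/2}$ for $k=1,2$. Now let $L_+$ and $L_-$ count the points of $\cX_1$ and of $\cX_2$ in $U_1\cap U_2$. They are independent binomial variables with means bounded away from zero, so both are nonzero with probability bounded away from zero. Given the data and $L_+$, all arrangements of the labels within $U_1\cap U_2$ are equally likely. With probability tending to one, some point of the two clusters lies outside $U_1\cap U_2$. So~\eqref{eq:bayes} holds again, and $\limsup p_N<1$.\qed

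\end{document}
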